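# Minimum-Norm Deep Networks Can Have Any Target Linearity Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained networks often make the target more linearly predictable at each layer. Cha, Beaglehole, Radhakrishnan and Lee measure this by *Target Linearity* (TL). Under interpolation and the Neural Feature Ansatz, they give a lower bound, increasing with depth, for a surrogate built from the weight Gram matrix. We show that this cannot be strengthened to any general law for TL itself, even at global optima. For every sequence in $[0,1]$, we construct a finite regression dataset on which every minimum-norm interpolating ReLU network of the given depth, at any width, has that sequence as its layer-wise TL, to arbitrary accuracy. The Gram matrices of these networks are identities up to neuron splitting, the ansatz holds to arbitrary accuracy, and the surrogate strictly increases. For scalar targets and a suitable fixed architecture, the profile can be forced on *every* interpolant, whatever algorithm finds it. Both results come from one embedding theorem, which shows that the hidden representations of an arbitrary ReLU network occur inside an essentially unique minimum-norm solution.

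## 1 Introduction

Two lines of work suggest that depth simplifies data step by step. Experiments find that linear probes improve and classes separate from one layer to the next [2, 3, 4]. Theory finds that norm minimization imposes strong structure on hidden layers [6, 7, 8]. Cha et al. [1] connect the experimental picture to the weight Gram matrix $W_l^\top W_l$. Their Theorem 4 gives an increasing lower bound on a Gram-based surrogate, and their Theorem 2 relates the surrogate to TL. They interpret the two together as *sequential linearization*.

One would like to improve this into a theorem about TL. TL might be monotone, or monotone in late layers, or at least large just before the last hidden layer. A hand-built counterexample would say little, since training need not select it. We therefore ask whether any such law holds for a network that is the *only* optimal solution of its training problem.

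Our starting point is an identity for orthogonal layers. If the columns $n$ of $B$ form an orthonormal basis and $\sigma$ is the ReLU, then

$$B\,\sigma(B^\top v)=v+\sum_{n\in B}\sigma(-n\cdot v)\,n. \tag{1}$$

A network with identity Gram matrices is thus a sequence of projections onto halfspaces. Such sequences can simulate any ReLU network, and yet finitely many examples can determine them. We make three contributions.

- **Section 2:** Every ReLU network can be simulated, layer by layer, by a network of the same depth with orthogonal weights and a special geometry.
- **Section 3:** This geometry lets a finite dataset force the simulating network. Hence any realizable sequence of hidden representations occurs in a minimum-norm solution.
- **Sections 4 and 5:** Every TL profile is possible, and other layer-wise laws fail in the same way.

## 2 Orthogonal Networks Simulate Every Network

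**Settings.** As in [1], networks have no biases:

$$h_0=x,\qquad h_l=\sigma(W_{l-1}h_{l-1})\quad(1\le l\le L),\qquad f_\theta(x)=W_Lh_L.$$

A dataset is a finite list of $N$ pairs $(x_i,y_i)$, with repetitions allowed. A *minimum-norm interpolant* minimizes $\|\theta\|^2=\sum_l\|W_l\|_F^2$ among networks with $L$ hidden layers, of arbitrary widths, that fit the data.

Let $H_l$ have columns $h_l(x_i)$, let $Y$ have rows $y_i^\top$, and let $\bar Y$ repeat the mean row. TL and its surrogate are

$$\mathcal T_l=1-\frac{\min_C\|Y-H_l^\top C\|_F^2}{\|Y-\bar Y\|_F^2},\qquad \mathcal S_l=\|W_lH_lY\|_F^2.$$

Interpolation forces $\mathcal T_L=1$. Let $\Gamma_l$ be the average over the data of $J^\top J$, where $J=\partial f_\theta/\partial h_l$ and $\sigma'(0)=0$. The Neural Feature Ansatz (NFA) [5] is the relation $W_l^\top W_l\propto\Gamma_l$.

**Definition 1.** An *orthant chain* in $\mathbb R^k$, $k\ge4$, consists of a point $p$ and orthonormal bases $B_1,\dots,B_L$. The $kL$ basis vectors are called *normals*. We require $n\cdot p=1$ for each normal and $|n\cdot n'|<1/3$ for each pair of normals. Define

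$$v_0(x)=x,\qquad v_l=B_l\,\sigma(B_l^\top v_{l-1}),\qquad F=v_L,\qquad P=\{x:\ n\cdot x\ge0\text{ for all normals }n\}.$$

With $B_0=B_{L+1}=I$, the orthogonal weights $W_l=B_{l+1}^\top B_l$ compute $F$. This network has $h_l=B_l^\top v_l$ and $\|\theta\|^2=k(L+1)$. It is the identity on $P$.

We call the network to be simulated the *guest*. It may have biases:

$$\phi_0(\xi)=\xi\in\mathbb R^d,\qquad \phi_l=\sigma(A_l\phi_{l-1}+b_l)\in\mathbb R^d.$$

Narrower layers are padded with zeros.

**Theorem 1.** *For every guest and every bounded $\Omega\subset\mathbb R^d$, there is an orthant chain with $k=O(dL\log(2dL))$ such that*

$$v_l(c_0+s_0M_0\xi)=c_l+s_lM_l\,\phi_l(\xi)\qquad(\xi\in\Omega,\ 0\le l\le L). \tag{2}$$

*Here $s_l>0$, each $M_l\in\mathbb R^{k\times d}$ has orthonormal columns, each $c_l\ne0$ is orthogonal to $M_l$, and $c_L\in P$.*

*Proof Sketch.* We shrink $A_l$ and append rows to make it an isometry. The appended neurons would leak the previous representation, so the input carries one offset per layer that switches them off. A random completion gives the angle condition. The full proof is in Appendix B.1. ∎

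By (2), on the embedded inputs the linear functions of $h_l$ are exactly the affine functions of $\phi_l$. The simulation neither adds nor removes linearly accessible information.

## 3 Finite Data Force the Simulation

**Proposition 1.** *Every orthant chain admits a finite set $X$ with the following property. Suppose a network with $L$ hidden layers, of any widths, agrees with $F$ on $X$ and has $\|\theta\|^2\le k(L+1)$. Then*

$$W_l=E_{l+1}B_{l+1}^\top B_lE_l^\top,\qquad h_l=E_lB_l^\top v_l,$$

*where $E_0=E_{L+1}=I$ and each $E_l$ has nonnegative entries and $k$ orthonormal columns.*

The matrices $E_l$ only permute neurons, split them into parallel copies, and add zero neurons.

*Proof Sketch.* Preserving $k$-dimensional volume uses the whole norm budget, and leaves neurons of total squared norm $kL$. Each of the $kL$ facets of $P$ consumes one unit of this total. Projections that do not commute then reveal the order of the layers. The full proof is in Appendix B.2. ∎

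For scalar outputs we add one wide layer and fix the architecture. No norm condition is then needed.

**Proposition 2.** *Fix an orthant chain, $\delta>0$, and a vector $u$ such that $u\cdot x$ takes both signs on $P$. There are a finite set $X$ and a function $g(v)=\sum_{j=1}^m\sigma(u_j\cdot v)$, with $|g(v)-\sigma(u\cdot v)|\le\delta\|v\|$, for which the following holds. Every scalar network with $L+1$ hidden layers of widths $(k,\dots,k,m)$ that agrees with $g\circ F$ on $X$ has $h_l=B_l^\top v_l$ for $l\le L$, up to permutation and positive scaling of neurons.*

The proof is in Appendix B.3. To combine Theorem 1 with Proposition 1, label both $X$ and the embedded guest inputs by $F$. The chain interpolates these data with squared norm $k(L+1)$, so Proposition 1 applies to every minimizer. This proves the following.

**Theorem 2.** *For every guest and finitely many inputs $\xi_i$, the examples*

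$$\big(c_0+s_0M_0\xi_i,\ \ c_L+s_LM_L\phi_L(\xi_i)\big)$$

*can be extended to a finite dataset with the following property. In every minimum-norm interpolant, each $W_l^\top W_l$ is an orthogonal projection of rank $k$. The layer-$l$ features of these examples are the points $\phi_l(\xi_i)$, up to scaling, isometric embedding and translation.*

The conclusion persists if examples are repeated or further examples labeled by $F$ are added.

## 4 Target Linearity Can Follow Any Profile

### 4.1 Minimum-Norm Networks

**Theorem 3.** *Let $L\ge1$, $t_0,\dots,t_{L-1}\in[0,1]$ and $\varepsilon>0$. There is a finite dataset in $\mathbb R^k\times\mathbb R^k$, with $k=O(L\log 2L)$, on which every minimum-norm interpolant satisfies:*

1. *$|\mathcal T_l-t_l|\le\varepsilon$ for $0\le l<L$.*
2. *Each $W_l^\top W_l$ is an orthogonal projection of rank $k$, hence the identity at width $k$.*
3. *$(1-\varepsilon)W_l^\top W_l\preceq\Gamma_l\preceq W_l^\top W_l$ for all $l$.*
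4. *$\mathcal S_0<\mathcal S_1<\dots<\mathcal S_L$.*

*Proof Sketch.* The guest carries a number $w$ and one feature $\sigma(w-a_l)$, whose threshold sets the TL of layer $l$. We apply Theorem 2 and repeat the guest examples until they determine TL. Many copies of an interior point of $P$ near $c_L$ then give items 3 and 4 without disturbing item 1. The full proof is in Appendix B.4. ∎

For example, TL can alternate between nearly $1$ and nearly $0$. It can also start near $1$ at the input and stay near $0$ in every hidden layer but the last. The Gram matrices are the same in both cases. So $\mathcal T_L=1$ is the only general constraint, up to closure, on profiles with values in $[0,1]$.

This does not contradict the inequalities of [1]. In their notation, the constant in their Theorem 2 is $C=e_1^2c_0^2(2\lambda+c_1^2)^2/(4\lambda e_0)$, while $\mathcal S\le c_0^2c_1^2e_1$. Hence $C/\mathcal S\ge2e_1/e_0\ge2$, and their lower bound $1-C/\mathcal S$ on TL never exceeds $-1$. Theorem 3 shows that a better constant would still not carry monotonicity from $\mathcal S_l$ to $\mathcal T_l$.

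The profile also survives small positive weight decay when TL is measured with a ridge, as [1] allows.

**Corollary 1.** *Take the dataset of Theorem 3 and fix hidden widths of at least $k$. For every sufficiently small ridge parameter $\lambda>0$ there is $\mu_0>0$ such that, for $0<\mu<\mu_0$, every global minimizer of the squared loss plus $\mu\|\theta\|^2$ has ridge TL within $2\varepsilon$ of $t_l$ at each layer $l<L$.*

*Proof.* Minimizers have $\|\theta\|^2\le k(L+1)$ and loss at most $\mu k(L+1)$. Their limit points as $\mu\to0$ are therefore minimum-norm interpolants. These all share the matrices $H_l^\top H_l$, and hence their ridge TL, which tends to $\mathcal T_l$ as $\lambda\to0$. For fixed $\lambda>0$, ridge TL is continuous in $\theta$. ∎

### 4.2 Scalar Targets

Theorem 3 uses vector targets, as in Section 4.3 of [1]. For scalar targets we obtain a statement that holds for every training algorithm.

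**Theorem 4.** *Let $L\ge2$, $t_0,\dots,t_{L-1}\in[0,1]$ and $\varepsilon>0$. There are an architecture with $L$ hidden layers and a finite dataset with scalar targets such that interpolants exist, and every interpolant has $|\mathcal T_l-t_l|\le\varepsilon$ for all $l<L$.*

If gradient descent converges to an interpolant on this problem, from any initialization, it ends with the prescribed profile. If we ask only for existence, we can also meet the scalar hypotheses of [1, Theorem 4] exactly.

**Proposition 3.** *For the same parameters, some scalar interpolating ReLU network on some finite dataset satisfies the NFA exactly at every layer and has $|\mathcal T_l-t_l|\le\varepsilon$ for all $l<L$.*

Both proofs are in Appendix B.5.

## 5 Link to Other Layer-wise Phenomena

Theorem 2 transfers any property of features that is invariant under scaling and isometry. The next two statements concern the embedded guest examples, which can be made an arbitrarily large fraction of the data.

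**Linear Separability.** Take $w\in\{-1,0,1\}$ with class label $|w|$. One guest layer maps $(w+1,0)$ to $(\sigma(w),\sigma(-w))$, and one maps it back. The classes are linearly separable in the second representation and not in the first. A minimum-norm network can thus be forced to gain and lose separability at alternate layers.

**Progressive Collapse.** Let $(y,z)$ be uniform on $\{0,1\}^2$, with class label $y$. Take $\phi_l=(y,\alpha_lz)$, where $\alpha_0,\dots,\alpha_{L-1}>0$ are arbitrary and $\alpha_L=0$. The ratio of within-class to between-class variance is $\alpha_l^2$. Exact collapse in the last layer can therefore follow any positive sequence of these ratios.

## 6 Related Work & Discussion

**Related Work.** Jacot [6, 7] bounds the parameter norm from below through the Jacobian, and shows that near equality makes weight matrices close to partial isometries. The first step of our Proposition 1 is a version of that argument. Ergen and Pilanci [8] solve deep regularized problems for special data, such as rank-one data. Súkeník, Mondelli and Lampert [9] show that deep neural collapse need not be optimal in an unconstrained-features model. These works establish or rule out particular structures. To our knowledge, earlier work does not show that an arbitrary sequence of representations, or of probe scores, can be forced at the optimum.

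Several of our tools have precedents. Chen and Muñoz Ewald [10] view ReLU layers as truncations to cones in input space. The maps $U^\top\sigma(U\,\cdot)$ appear in [11]. Dilating a contraction goes back to Halmos [12]. Identifying a ReLU network from the bends of its linear regions is due to [13, 14], and Propositions 1 and 2 are finite-sample statements in that tradition. The form of Theorem 3 is modeled on the theorem that any nonincreasing convergence curve is possible for GMRES [15].

**Link to Generalization.** Cha et al. ask how layer-wise TL profiles relate to generalization. In Theorem 3, every minimizer equals the labeling function $F$ on all of $\mathbb R^k$. Every profile is therefore compatible with zero test error.

**What a Positive Theory Needs.** Our results do not dispute the increasing profiles measured in [1]. They show that an explanation must use more than interpolation, the NFA, the Gram matrices and norm optimality.

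## A Limitations

The datasets are worst-case constructions for a given depth. They are very large and contain repeated examples, and the guest signal shrinks geometrically with depth. The last hidden layer in Theorem 4 is exponentially wide. We do not prove that gradient descent from a random initialization reaches a global optimum. We also leave open whether Theorem 3 holds with scalar targets.

## B Proofs

### B.1 Proof for Theorem 1

**Step 1: dilating the weights.** For $|\beta|<4$, the vector

$$r(\beta)=\tfrac{\beta}{16}\mathbf 1_{16}+\tfrac14\sqrt{1-\beta^2/16}\;(\mathbf 1_8,-\mathbf 1_8)$$

has norm $1$ and coordinate sum $\beta$. For small $\tau>0$, set

$$Q_l=(I-\tau^2A_l^\top A_l)^{1/2},\qquad \beta^l=Q_l^{-1}(\mathbf 1-\tau A_l^\top\mathbf 1),$$

$$R_l=\operatorname{diag}\big(r(\beta^l_1),\dots,r(\beta^l_d)\big)\,Q_l\in\mathbb R^{16d\times d},\qquad S_l=\begin{pmatrix}\tau A_l\\ R_l\end{pmatrix}.$$

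Then $S_l^\top S_l=I$ and $S_l^\top\mathbf 1=\mathbf 1$.

As $\tau\to0$, we have $Q_l\to I$ and $\beta^l\to\mathbf 1$. The entries of $r(1)$ are $(1\pm\sqrt{15})/16$, which have opposite signs and modulus below $1/3$. Fix $\tau$ so small that $\|\tau A_l\|_{\rm op}<1/3$, all entries of $S_l$ have modulus below $1/3$, and each $r(\beta_i^l)$ has entries of both signs. Then $R_l^\top$ is surjective and its kernel contains a strictly positive vector.

**Step 2: the first $17d$ normals of each layer.** Let $D=d+16dL$ and $k>D$. Choose $M_0\in\mathbb R^{k\times d}$ and $V_1,\dots,V_L\in\mathbb R^{k\times16d}$ whose $D$ columns together are orthonormal. Complete $S_l$ to an orthogonal matrix $[S_l\ S_l']$. Define recursively

$$G_l=M_{l-1}S_l^\top+V_lS_l'^\top,\qquad M_l=\text{the first $d$ columns of }G_l.$$

The columns of $G_l$ are orthonormal, and $M_{l-1}=G_lS_l$.

For $j<l$ we have $G_l^\top G_j=S_lM_{l-1}^\top G_j$. This equals $[S_l\ 0]$ if $j=l-1$, and $S_l(\tau A_{l-1})M_{l-2}^\top G_j$ if $j\le l-2$. In both cases all entries have modulus below $1/3$.

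Put $p'=M_0\mathbf 1+\sum_lV_lS_l'^\top\mathbf 1$, so that $\|p'\|^2=D$. By induction on $l$,

$$G_l^\top p'=S_l\mathbf 1+S_l'S_l'^\top\mathbf 1=(S_lS_l^\top+S_l'S_l'^\top)\mathbf 1=\mathbf 1.$$

Choose $c$ orthogonal to $M_0,V_1,\dots,V_L$ with $\|c\|^2=k-D$, and let $p=p'+c$.

**Step 3: completing the bases.** The complement $G_l^\perp$ has dimension $k'=k-17d$. The projection $p_l$ of $p$ onto it has $\|p_l\|^2=k'$, so $G_l^\perp$ has an orthonormal basis with sum $p_l$. Rotate this basis by a Haar-random orthogonal map of $G_l^\perp$ fixing $p_l$, independently for each $l$. Append it to $G_l$ to obtain $B_l$.

Each appended normal satisfies $n\cdot p=1$. It has the form $p_l/k'+\sqrt{1-1/k'}\,\omega$, with $\omega$ uniform on the unit sphere of a $(k'-1)$-dimensional space. Suppose $k'\ge64D$. For fixed $z$, concentration on the sphere gives

$$\Pr\Big[|n\cdot z|>\frac{\|z\|}{4\sqrt D}\Big]\le2e^{-(k'-1)/(128D)}.$$

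Apply this with $z=p'$ and with $z$ any normal of another layer. There are at most $kL(kL+1)$ such events. For $k=\lceil CD\log(2D)\rceil$ with a large absolute constant $C$, some outcome avoids them all. It gives an orthant chain in which every appended normal has $n\cdot c\ge3/4$. Since $G_l^\top c=0$, we get $c\in P$.

**Step 4: the offsets.** By Step 1 we can choose $\gamma_l\in\mathbb R^{16d}$ with

$$R_l^\top\gamma_l=\tau^{l+1}A_l^\top b_l,\qquad \gamma_l>\tau^{l-1}R_l\phi_{l-1}(\xi)\quad\text{entrywise, for all }\xi\in\Omega.$$

Let $o_l=G_l\binom{\tau^lb_l}{-\gamma_l}$. The first condition says that $S_l^\top\binom{\tau^lb_l}{-\gamma_l}=0$. So $o_l$ lies in the span of $V_l$, and is orthogonal to $M_0,G_1,\dots,G_{l-1}$. Define

$$c_l=c+\kappa\sum_{j>l}o_j,\qquad s_l=\kappa\tau^l,$$

with $\kappa>0$ so small that all appended normals are positive on all $c_l$. Then $c_0\perp M_0$, $c_l\perp G_l$ and $c_L=c$.

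If (2) holds at layer $l-1$, then

$$v_{l-1}=c_l+\kappa\,G_l\begin{pmatrix}\tau^l(A_l\phi_{l-1}+b_l)\\ \tau^{l-1}R_l\phi_{l-1}-\gamma_l\end{pmatrix}.$$

In the basis $B_l$, the ReLU keeps $c_l$, turns the upper block into $\tau^l\phi_l$, and erases the lower block. This is (2) at layer $l$. ∎

We record three consequences for later use. Every sufficiently small $\kappa$ works. The activation patterns of embedded inputs do not depend on $\kappa$. On these inputs $v_l\ne v_{l-1}$, because the lower block is strictly negative.

### B.2 Proof for Proposition 1

We first prove two lemmas. For $Z$ with $k$ columns, write $\operatorname{vol}Z=\det(Z^\top Z)^{1/2}$.

**Lemma 1.** *If $Q=(Z^\top Z)^{-1}$ exists and has nonpositive off-diagonal entries, then $\operatorname{vol}\sigma(Z)\le\operatorname{vol}Z$. Equality requires $Z\ge0$ entrywise.*

*Proof.* Split a row of $Z$ into its positive and negative parts, $z=a-b$. Their supports are disjoint, so $a^\top Qb\le0$ and $z^\top Qz\ge a^\top Qa+b^\top Qb$. Summing over rows gives $\operatorname{tr}(Q\,\sigma(Z)^\top\sigma(Z))\le k$, strictly unless $Z\ge0$. This matrix has nonnegative eigenvalues, and AM–GM applied to them gives the claim. ∎

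**Lemma 2.** *Every orthant chain admits a finite set $X_{\rm ord}$ with the following property. If its normals are regrouped into orthonormal bases $B_1',\dots,B_L'$, and the resulting map agrees with $F$ on $X_{\rm ord}$, then $B_l'=B_l$ as sets.*

*Proof.* By (1), both maps are compositions of the projections $\pi_n(v)=v+\sigma(-n\cdot v)n$, each used once. Take two normals with $\alpha=n\cdot n'\ne0$. They lie in different layers in both groupings. Let

$$z=p-\frac{n+n'}{1+\alpha}.$$

Then $n\cdot z=n'\cdot z=0$. Every other normal is strictly positive at $z$, by the angle condition.

Put $x=z-t(n+n')$ in $X_{\rm ord}$, with $t>0$ small. All the projections fix $z$ and are 1-Lipschitz, so only $\pi_n$ and $\pi_{n'}$ move the trajectory of $x$. Direct calculation gives

$$\pi_{n'}\pi_nx=z+t\alpha(n-\alpha n'),\qquad \pi_n\pi_{n'}x=z+t\alpha(n'-\alpha n).$$

These points differ, so $n$ and $n'$ occur in the same order in both groupings.

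No unit vector is orthogonal to a whole basis. Hence every normal belongs to a sequence $n_1\in B_1,\dots,n_L\in B_L$ whose consecutive terms are not orthogonal. The new layer indices strictly increase along this sequence, so they are $1,\dots,L$. ∎

We now prove the proposition. Let $x_i=p+n_i\in P$, where $n_i$ runs over $B_1$. The set $X$ consists of:

- the points $x_1,\dots,x_k$;
- a finite $\eta$-net of the closed ball $\mathcal B=B(p,1)\subset P$, with $\eta$ chosen below;
- a finite set of generators of the cone $P$;
- the points $p-2n$ for all normals $n$, and the set $X_{\rm ord}$.

Let $\nu(W)$ be the product of the $k$ largest singular values of $W$. It is submultiplicative, and $\operatorname{vol}(WZ)\le\nu(W)\operatorname{vol}Z$.

**Step 1: all layers are nearly isometric.** By AM–GM, $f_\theta$ is $\Lambda$-Lipschitz with $\Lambda=k^{(L+1)/2}$. So $\|f_\theta(x)-x\|\le\eta':=(\Lambda+1)\eta$ on $\mathcal B$. For $y\in B(p,1-\eta')$, the map $x\mapsto y+x-f_\theta(x)$ sends $\mathcal B$ into itself. Brouwer's theorem gives $y\in f_\theta(\mathcal B)$.

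Comparing volumes, some linear piece of $f_\theta$ has determinant of modulus at least $(1-\eta')^k$. This piece is a product of the $W_l$ and diagonal $0/1$ matrices, so $\prod_l\nu(W_l)\ge(1-\eta')^k$. Summing over the top $k$ singular values $s$ of all layers,

$$\sum(s^2-1-\log s^2)\le-2k\log(1-\eta').$$

Every term is nonnegative. Hence $\|W_l\|_{\rm op}\to1$ as $\eta\to0$, uniformly in $\theta$ and in the widths.

Let $z_l=W_{l-1}h_{l-1}$ and $Z_l=[z_l(x_1),\dots,z_l(x_k)]$. The maps $x\mapsto z_l$ and $z_l\mapsto f_\theta$ are $(1+o(1))$-Lipschitz, and their composition fixes $0,x_1,\dots,x_k$. So $z_l$ preserves the distances among these points up to a factor $1+o(1)$. Since $z_l(0)=0$,

$$Z_l^\top Z_l\to(x_i\cdot x_j)_{ij}=I+(k+2)\mathbf 1\mathbf 1^\top.$$

The inverse of the limit has strictly negative off-diagonal entries. Fix $\eta$ so small that Lemma 1 applies to every $Z_l$, for every admissible network.

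**Step 2: all layers are exactly isometric.** Follow the volume of $[x_1,\dots,x_k]$ through the network. It returns to its initial value, so Lemma 1 gives $\prod_l\nu(W_l)\ge1$. The norm bound and AM–GM give the reverse inequality. Equality forces each $W_l$ to have $k$ singular values equal to $1$ and all others $0$. It also forces $Z_l\ge0$, whence $W_L\cdots W_0=I$.

Let $U_l=W_{l-1}\cdots W_0$, so $U_0=U_{L+1}=I$. All factors are contractions, so $U_l^\top U_l=I$. From $\|W_lU_l\|_F^2=k=\|W_l\|_F^2$ we get $W_l=U_{l+1}U_l^\top$. Therefore

$$f_\theta=\Phi_L\circ\dots\circ\Phi_1,\qquad \Phi_l(v)=U_l^\top\sigma(U_lv).$$

We have $\|\Phi_l(v)\|<\|v\|$ unless $U_lv\ge0$, in which case $\Phi_l(v)=v$. Since $f_\theta$ fixes the generators of $P$, every row of every $U_l$ is nonnegative on $P$. In particular, each $\Phi_l$ fixes $P$ pointwise.

**Step 3: each facet uses one unit of norm.** Fix a normal $n$ and let $a=p-n$. All other normals are positive at $a$ and at $p-2n$. Thus $F(p-2n)=a$, and near $a$ the cone $P$ coincides with $\{n\cdot x\ge0\}$.

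At the first layer where the trajectory of $p-2n$ reaches $a$, we have $\Phi_l(v)=\Phi_l(a)$ for some $v\ne a$. Taking the inner product with $v-a$ gives

$$\sum_{u\text{ row of }U_l}(u\cdot v-u\cdot a)\big(\sigma(u\cdot v)-\sigma(u\cdot a)\big)=0.$$

Each term is nonnegative and hence zero. A row with $u\cdot(v-a)\ne0$ must then have $u\cdot a\le0$. Being nonnegative on $P$, it is a positive multiple of $n$. Now $v-a=\sum_u(u\cdot(v-a))\,u$ shows that these rows have total squared norm $1$.

There are $kL$ distinct normals, and $\sum_{l=1}^L\|U_l\|_F^2=kL$. So there are no other nonzero rows, and each normal belongs to exactly one layer. The normals of one layer satisfy $\sum nn^\top=U_l^\top U_l=I$, so they form an orthonormal basis. By Lemma 2 it is $B_l$. Setting $E_l=U_lB_l$ finishes the proof. ∎

### B.3 Proof for Proposition 2

We call the first $L$ layers of a network its *trunk*. A neuron is *active* if its preactivation is positive. The inputs with a given activation pattern form a convex set, on which the network is linear.

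**Candidate trunks.** Given invertible matrices $C_1,\dots,C_L$, let $\Psi$ be the composition of the maps $v\mapsto C_l\sigma(C_l^{-1}v)$. Positive rescaling of columns does not change $\Psi$. Call $\Psi$ a *candidate* if the $kL$ columns are the $kL$ normals, up to order and sign. There are finitely many candidates. For each candidate $\Psi\ne F$, choose $x_\Psi$ with $\Psi(x_\Psi)\ne F(x_\Psi)$ and put it in $X$.

**Test balls.** Choose a segment $\mathcal I\subset\operatorname{int}P$ on which $u\cdot x$ changes sign. Enclose it in the interior of a polytope contained in $\operatorname{int}P$. Take open balls in $P$ around the vertices, so small that every convex set meeting all of them contains a fixed convex open neighborhood $O\subset P$ of $\mathcal I$. For each normal $n$, also take a small open ball $O_n$ around $p-2n$ on which $F=I-nn^\top$. Both kinds are called *test balls*.

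**Choice of $g$.** For each test ball, choose $2^{k(L+1)}$ linear forms that change sign both on $\mathcal I$ and on the image of the ball under $F$. These exist since $k\ge4$: take a generic form vanishing at the midpoint of $\mathcal I$ and at an image point outside $\operatorname{span}\mathcal I$. Add a basis of forms that change sign on $\mathcal I$, together with their negatives. Scale all these forms by a small factor, and add $u$.

This defines $U=[u_1,\dots,u_m]$ and $g$, with $g>0$ away from the origin. Positivity, the sign changes, and closeness to $\sigma(u\cdot v)$ all survive small perturbations. Perturb $U$ so that:

- **(a)** The hyperplanes $u_j^\perp$ cut $\mathcal I$ at distinct points, and cut each $n^\perp$ in distinct hyperplanes.
- **(b)** $U$ maps any $k$ independent vectors of $\{0,1\}^m$ to a basis.
- **(c)** $n\cdot Us\ne0$ for every normal $n$ and every nonzero $s\in\{0,1\}^m$.
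- **(d)** $g(\Psi(x_\Psi))\ne g(F(x_\Psi))$ for every candidate $\Psi\ne F$.

Each condition holds outside finitely many proper algebraic sets. For (d), note that $g(v)-g(v')=v^\top Us-v'^\top Us'$, where $s,s'$ are the activation patterns. For $v\ne v'$ they are not both zero, and this is a nonzero linear form in $U$.

**Step 1: the trunk is fully active on $O$.** By (a), each test ball splits into more than $2^{k(L+1)}$ open convex cells. On each cell, $g\circ F$ is linear with gradient $(DF)^\top Us$, and different cells have different patterns $s$. Put more than $k2^{kL+m}$ points of each cell, in general position, into $X$.

Consider any interpolant. In each cell, $k+1$ of these points share its activation pattern, so it equals $g\circ F$ on a full-dimensional simplex. Within one test ball, more than $2^k$ of these simplices share a trunk pattern. Let $J$ be the trunk Jacobian for that pattern.

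A subspace of dimension $r$ contains at most $2^r$ binary vectors. So by (b), the gradients on these simplices span the row space of $DF$. They also lie in the row space of $J$. Hence $\ker J\subseteq\ker DF$.

For a test ball inside $P$, this makes $J$ invertible. Since the trunk has width $k$, its matrices are invertible and all its neurons are active in this pattern. The fully active region is convex and meets every such ball, so it contains $O$.

Set $C_l=(W_{l-1}\cdots W_0)^{-1}$. The interpolant is then $g'\circ\Psi$, where $g'$ has one hidden layer of $m$ neurons and $\Psi$ is the identity on $O$.

**Step 2: $g'=g$.** Take $\mathcal I$ and its small translates along the $k-2$ vectors of a basis of $(\operatorname{span}\mathcal I)^\perp$. These $k-1$ segments lie in $O$. On each, $g$ has $m+1$ affine pieces with distinct slopes, and $g'$ has at most $m+1$ pieces.

Put $m+2$ points of each piece of $g$ into $X$. Two of them lie in one piece of $g'$. So $g'$ has the same $m+1$ affine pieces in the same order, and hence the same $m$ breakpoints.

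Each hyperplane of $g'$ therefore contains a breakpoint from each segment. Any such $k-1$ points are linearly independent, so these hyperplanes come from a fixed finite list. Thus $g'-g$ lies in a fixed finite-dimensional space, and finitely many more points of $O$, added to $X$, force it to vanish on $O$.

Write $g'-g$ as a linear function plus multiples of $|w\cdot x|$ over distinct hyperplanes $w^\perp$. All these hyperplanes meet $O$, so all coefficients vanish. Hence $g'=g$ everywhere.

**Step 3: $\Psi=F$.** In $O_n$, Step 1 gives a trunk pattern with $\ker J\subseteq\mathbb Rn$. If it were fully active, $g$ would have a gradient orthogonal to $n$, contrary to (c). So take the first layer $l$ with an inactive neuron. The corresponding column of $C_l$ lies in $\ker J$ and is parallel to $n$.

The $kL$ normals are pairwise nonparallel, so they account for all $kL$ columns. Thus $\Psi$ is a candidate, and (d) gives $\Psi=F$.

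**Step 4: the layers agree.** Every trunk pattern with an inactive neuron has a singular Jacobian. So the fully active cones of $\Psi$ and $F$ coincide:

$$P=\{x:\ C_l^{-1}x\ge0\text{ for all }l\}.$$

The cone $P$ has $kL$ facets, one through each $p-n$. After positive rescaling, the rows of the $C_l^{-1}$ are therefore exactly the normals.

Just outside $P$ near $p-n$, we have $\Psi(x)=x-(n\cdot x)n^*$, where $n^*$ is the column of $C_l$ dual to the row $n$. Comparison with $F$ gives $n^*=n$. So each $C_l$ is orthogonal, and Lemma 2 identifies it with $B_l$. ∎

### B.4 Proof for Theorem 3

**The guest.** Fix $K\ge3$ with $6/(K-1)\le\varepsilon$. For $w\in\{1,\dots,K\}$, let $y_w^\circ=\mathbf 1\{w=K\}$ and

$$\phi_l=(w,\ \sigma(w-a_l))\quad(0\le l<L),\qquad \phi_L=(\sigma(w-K+1),\ 0)=(y^\circ_w,0).$$

This is a guest of width $2$. Let $\rho(a)$ be the squared norm of the projection of the unit vector $y^\circ\in\mathbb R^K$ onto the span of $1$, $w$ and $\sigma(w-a)$. These three vectors are independent for $a\in[2,K-1]$, so $\rho$ is continuous there. Also $\rho(K-1)=1$.

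At $a=2$ the span is that of $1$, $w$ and $\mathbf 1\{w=1\}$. So $\rho(2)$ is the leverage of an endpoint in a line fit through $K-1$ equally spaced points:

$$\rho(2)=\frac1{K-1}+\frac{3(K-2)}{K(K-1)}\le\frac4{K-1}.$$

Choose $a_l$ with $|\rho(a_l)-t_l|\le4/(K-1)$, and apply Theorem 1. The embedded examples have targets $c+s\,y^\circ_we$, where $s=s_L$ and $e$ is the first column of $M_L$.

**The dataset.** Choose $q\in\operatorname{int}P$ near $c$ and outside every subspace $\operatorname{span}(c_l,M_l)$. Take each embedded input $N_1$ times, the set $X$ of Proposition 1 once, and $q$ exactly $N_2$ times. Label all of them by $F$. Proposition 1 gives $W_l^\top W_l=E_lE_l^\top$, which is item 2. It also lets us compute TL with $v_l$ in place of $h_l$.

**Item 1.** By (2), the smallest residual on the embedded examples alone is $N_1s^2(1-\rho(a_l))$. Their features lie in $\operatorname{span}(c_l,M_l)$, while $v_l(q)=q$ does not. So some linear predictor is optimal on them and also fits $q$ exactly. It does not depend on $N_1$ or $N_2$, so its error on $X$ is $O(1)$. The full residual is therefore

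$$N_1s^2(1-\rho(a_l))+O(1).$$

We bound the total variance below by dropping examples, and above by centering at $q$:

$$N_1s^2(1-1/K)\le\|Y-\bar Y\|_F^2\le N_1\sum_w\|c+s\,y^\circ_we-q\|^2+O(1).$$

The last sum tends to $s^2$ as $q\to c$. Choose $q$ close enough to $c$, and then $N_1$ large. This gives $|\mathcal T_l-\rho(a_l)|\le2/(K-1)$ for every $N_2$, which proves item 1.

**Item 3.** At every input, $\partial f_\theta/\partial h_l$ is a contraction times $W_l$. At $q$ all nonzero neurons are active, and it equals $B_lE_l^\top$. Hence

$$\frac{N_2}{N}\,W_l^\top W_l\preceq\Gamma_l\preceq W_l^\top W_l,$$

which gives item 3 for large $N_2$.

**Item 4.** As $N_2\to\infty$ with everything else fixed,

$$\mathcal S_l=\Big\|\sum_iv_l(x_i)y_i^\top\Big\|_F^2=N_2^2\|q\|^4+2N_2{\sum_i}'\big(q\cdot v_l(x_i)\big)(q\cdot y_i)+O(1),$$

where the primed sum omits the copies of $q$. Both $y_i$ and $v_l(x_i)-v_{l-1}(x_i)$ are nonnegative combinations of normals, and both are nonzero on the embedded examples. Every normal is positive at $q$. So the primed sum strictly increases with $l$, and item 4 holds for large $N_2$. ∎

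### B.5 Proofs for Theorem 4 and Proposition 3

We keep $K$, $a_l$ and $y^\circ$ from Appendix B.4.

**Theorem 4.** Apply Theorem 1 to $\phi_0,\dots,\phi_{L-1}$, obtaining a chain with $L-1$ layers. Let $e$ be the first column of $M_{L-1}$, and set

$$u=\frac{e}{s_{L-1}}-(K-1)\frac{c}{\|c\|^2}.$$

On the embedded inputs, $\sigma(u\cdot F)=y^\circ$. Moreover $u\cdot c<0$, and $u\cdot p=1/s_{L-1}-(K-1)>0$ for small $\kappa$. So Proposition 2 applies.

Take its set $X$ once and each embedded input $N_1$ times, all labeled by $g\circ F$. TL is unchanged by permuting or rescaling neurons, so all interpolants have the same $\mathcal T_l$ for $l<L$.

As $N_1\to\infty$, this value tends to the ordinary $R^2$ of the embedded labels regressed on affine functions of $\phi_l$. As $\delta\to0$, these labels tend to $y^\circ$, and the $R^2$ tends to

$$1-\frac{1-\rho(a_l)}{1-1/K}.$$

This is within $1/(K-1)$ of $\rho(a_l)$. Choose $\delta$ small and then $N_1$ large. ∎

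**Proposition 3.** Use the chain of Appendix B.4 with scalar output $b\cdot F(x)$. Choose $b\perp c$ with all coordinates in the basis $B_L$ nonzero. This is possible because $c$ has at least two nonzero coordinates in that basis. The embedded inputs then have labels that are a nonzero multiple of $y^\circ$. Add the $k$ inputs $t(p-2n)$, for $n\in B_L$ and some $t>0$, labeled by the same network.

At the added inputs, the gradients with respect to $v_l$, $l<L$, are $b-(b\cdot n)n$. These form a basis, so $\Gamma_l\succ0$. The matrices $\Gamma_l$ depend only on activation patterns, and hence not on $\kappa$ or $t$.

For each $l<L$, choose $C$ with $\Sigma=C\Gamma_l-I\succ0$. Choose an orthonormal basis $z_1,\dots,z_k$ with $z_i\cdot\Sigma^{1/2}B_l^\top c<0$ for all $i$. Add $k$ neurons to layer $l+1$, with incoming weights $\Sigma^{1/2}z_i$ from the original neurons and zero outgoing weights. Now $W_l^\top W_l=C\Gamma_l$ exactly, and the NFA is automatic for the linear readout.

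On embedded inputs, the original features tend to $B_l^\top c$ as $\kappa\to0$. So for small $\kappa$ the new neurons vanish there. Finally, as $t\to0$,

$$\mathcal T_l\to1-\frac{1-\rho(a_l)}{1-1/(K+k)},$$

which is within $1/(K-1)$ of $\rho(a_l)$. A small $t$ gives the claim. ∎
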